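\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title[Uniqueness in the linear search problem]{Uniqueness and non-uniqueness in the linear search problem for symmetric log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $p$ be a continuous, even, log-concave density on the real line, and let $c>0$ be the point where $p$ equals half of its average over $[0,c]$. The linear search problem for $p$ is shown to have a unique solution, up to reflection, if $-cp'(c+)/p(c)\ge 3/2$. This criterion is sharp: whenever it fails, the tail beyond $c$ can be changed, preserving log-concavity, so that uniqueness is lost. A second sufficient condition covers the Laplace density. Under either condition, the first turning point is determined by a shooting test whose error decreases factorially with the number of steps.
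\end{abstract}

\maketitle

\section{Introduction}
A target is hidden on a line according to a known density, and a searcher wants to reach it in the least expected time. Is there only one best way to do so? This is the uniqueness question for the linear search problem (LSP) of R.\ Bellman and A.\ Beck \cite{bellman,beck1964,alpern}.

For a density symmetric about the starting point, an optimal path is a zigzag whose turning points have moduli $0=x_0<x_1<x_2<\cdots$. These obey a second-order recurrence, so the entire path is encoded in $x_1$. The recurrence does not say which value of $x_1$ is right, or how many right values there are. Throughout, we identify a path with its mirror image.

The closest earlier results are the following.
\begin{itemize}
\item Rousseeuw \cite{rousseeuw} computed search paths for the normal, Laplace and Student distributions, and A.\ Beck and M.\ Beck \cite{beck1984} treated the uniform, triangular and normal distributions.
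\item Beck and Beck \cite{beck1986} then proved that the normal distribution has a single optimal strategy, and that the computed values approximate it.
\item Baryshnikov and Zharnitsky \cite{bz} interpreted the recurrence as an area-preserving map. For particular distributions, mainly in a one-sided variant of the problem, they showed that the optimal orbit lies on a separatrix.
\item Heinonen \cite{heinonen} found the leading behavior of $x_k$ as $k\to\infty$ for general densities with monotone, regular hazard. These asymptotics are common to all optimal strategies and leave $x_1$ undetermined. That paper closes by asking whether large-$k$ information can serve as a constraint in a convergent algorithm.
\end{itemize}

We know of no uniqueness theorem for a general class of densities whose optimal paths turn infinitely often. Log-concave densities are the natural candidates, since log-concavity gives uniqueness in the formally similar problem of scalar quantization \cite{trushkin,kieffer}.

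In this article we show that log-concavity is not enough, and we find the condition that is missing. Let $p$ be continuous, even and log-concave, let $\lambda$ be the right derivative of $-\log p$, and let $c>0$ solve $\int_0^cp=2cp(c)$. If
\[
c\lambda(c)\ge 3/2,
\]
then the optimal strategy is unique, whatever the log-concave tail beyond $c$ may be. If $c\lambda(c)<3/2$, some log-concave modification of the tail has at least two optimal strategies. We also prove uniqueness when $\lambda(2c)\le2\lambda(c)$. Between them, the two conditions cover the Laplace, logistic, normal and triangular densities, and all densities proportional to $e^{-|x|^\alpha}$ with $\alpha\ge1$. Under either condition we obtain an algorithm of the kind sought in \cite{heinonen}. The only constraint it needs is a lower bound on the increments by the reciprocal of the hazard.

Sec.~\ref{sec:prelim} collects definitions and elementary facts. The results are stated in Sec.~\ref{sec:results} and illustrated in Sec.~\ref{sec:examples}. Their proofs occupy Secs.~\ref{sec:thm1}--\ref{sec:thm3}, and Sec.~\ref{sec:discussion} describes what remains open.

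\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement and known results}
\emph{Throughout the paper, $p$ is an even, log-concave probability density which is continuous on $\mathbb R$.} We write $\{p>0\}=(-B,B)$, where $0<B\le\infty$. The survival function is $G(x)=\int_x^\infty p$, and the hazard is $h=p/G$.

\begin{problem}[Symmetric linear search problem]\label{prob:lsp}
Among continuous, piecewise $\mathcal C^1$, unit-speed paths starting at $0$, minimize the expected time needed to reach a target drawn from $p$.
\end{problem}

A \emph{plan from $a$} is a nondecreasing sequence of real numbers with initial term $a$ and limit $B$. Its cost is
\begin{equation}\label{eq:obj}
J[x]=\sum_k(x_k+x_{k+1})G(x_k),\tag{Obj}
\end{equation}
summed over all its indices. It is \emph{optimal} if no plan from $a$ costs less. We index plans from $0$ starting at $k=0$, and plans from $a>0$ starting at $k=1$. The only result on the LSP that we take from the literature is the following standard reduction \cite{beck1964,beck1984}; see also \cite[Proposition~1]{heinonen}.

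\begin{proposition}\label{prop:known}
Problem~\ref{prob:lsp} has a solution. Up to reflection, its solutions are the zigzags whose turning points have as moduli an optimal plan from $0$ with $x_1>0$.
\end{proposition}

We call such a plan an \emph{optimal strategy}. The next lemma records the outcome of the usual comparisons, in which one turning point is moved, deleted or inserted.

\begin{lemma}\label{lem:basic}
An optimal plan exists from every $a\in(0,B)$. Every such plan, and every optimal strategy, is strictly increasing, and its tails are optimal plans. At each non-initial index,
\begin{gather}
(x_k+x_{k+1})p(x_k)=G(x_k)+G(x_{k-1}),\tag{Rec}\label{eq:rec}\\
x_{k+1}\ge x_k+1/h(x_k).\tag{Step}\label{eq:step}
\end{gather}
At every index, with $\Delta=x_{k+1}-x_k$,
\begin{equation}\label{eq:ins}
e^{h(x_k)\Delta/2}\le3+4x_k/\Delta,\qquad\text{and hence}\qquad x_{k+1}\le 2x_k+4/h(0).
\end{equation}
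\end{lemma}
\begin{proof}
Plans of finite cost exist because $G$ decays at least exponentially. Along a minimizing sequence, the bound $x_{k+1}G(x_k)\le J[x]$ keeps each coordinate bounded. By Fatou's lemma, a coordinatewise limit has cost at most the infimum. Its terms are at least $a>0$ and its cost is finite, so it tends to $B$ and is an optimal plan. Tails are optimal because the cost is additive.

A repeated value in $(0,B)$ can be deleted at a strict gain. Inserting $t$ between $x_k$ and $x_{k+1}$ changes the cost by
\begin{equation}\label{eq:insert}
(t-x_{k+1})G(x_k)+(t+x_{k+1})G(t).
\end{equation}
If $x_k<x_{k+1}=B$, this is negative for $t$ near $B$, since $G(t)=o(B-t)$. So the plan never reaches $B$ and is strictly increasing. Differentiating in $x_k$ gives \eqref{eq:rec}.

Deleting $x_k$ cannot lower the cost, so $(x_{k+1}-x_k)G(x_{k-1})\ge(x_k+x_{k+1})G(x_k)$. Since $G(x_{k-1})\le(x_k+x_{k+1})p(x_k)$, this gives \eqref{eq:step}. Finally, take $t=x_k+\Delta/2$ in \eqref{eq:insert}. The hazard of a log-concave density is nondecreasing, so $G(t)\le G(x_k)e^{-h(x_k)\Delta/2}$, which proves the first part of \eqref{eq:ins}. If $\Delta\ge x_k$, it yields $h(0)\Delta\le2\log7<4$.
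\end{proof}

In the presence of \eqref{eq:rec}, condition \eqref{eq:step} is equivalent to
\begin{equation}\label{eq:step2}
2x_kp(x_k)\le G(x_{k-1}).\tag{Step$'$}
\end{equation}

\subsection{The logarithmic slope and the core}
Let $\lambda$ be the right derivative of $-\log p$ on $[0,B)$, with $\lambda=\infty$ on $[B,\infty)$. It is nonnegative, nondecreasing and right-continuous, and $\lambda\le h$ on $[0,B)$. For $x,s\in[0,B)$ we have the tangent inequalities
\begin{align}
p(x)&\le p(s)e^{\lambda(s)(s-x)},\label{eq:t1}\\
p(x)&\le p(s)+\lambda(s)\bigl(G(x)-G(s)\bigr).\label{eq:t2}
\end{align}
The second follows by integrating $-p'=\lambda p$ between $x$ and $s$. Both also hold with the left derivative in place of $\lambda$.

\begin{definition}
For $0<x<B$, let
\[
K(x)=\frac1{xp(x)}\int_0^xp(t)\,dt=\int_0^1\frac{p(sx)}{p(x)}\,ds.
\]
The \emph{core radius} of $p$ is the solution $c$ of $K(c)=2$.
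\end{definition}

The function $K$ increases continuously from $1$ to $\infty$, strictly so wherever $K>1$. Thus $c$ is well defined. By \eqref{eq:t1},
\begin{equation}\label{eq:K}
x\lambda(x)K(x)\le e^{x\lambda(x)}-1.
\end{equation}
In particular $c\lambda(c)\ge1.2564\ldots>5/4$, the first inequality being an equality for the Laplace density.

We will work on the interval
\[
W=[a_0,B),\qquad a_0=\min\{x\ge0:x\lambda(x)\ge0.95\}.
\]

\section{Results}\label{sec:results}
Our main result gives two explicit conditions for uniqueness.

\begin{theorem}\label{thm:unique}
Let $p$ be a continuous, even, log-concave density on $\mathbb R$ with core radius $c$. If
\begin{equation}\label{eq:cond}
c\lambda(c)\ge\tfrac32\qquad\text{or}\qquad\lambda(2c)\le2\lambda(c),
\end{equation}
then Problem~\ref{prob:lsp} has exactly one solution up to reflection.
\end{theorem}

The first condition is sharp for every individual core.

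\begin{theorem}\label{thm:sharp}
Let $p_0$ be a continuous, even, log-concave density on $\mathbb R$ whose core radius $c$ and logarithmic slope $\lambda_0$ satisfy $c\lambda_0(c)<3/2$. For every $\epsilon>0$ and all sufficiently large $\theta$, there is $\beta\in(c,c+\epsilon)$ such that the log-concave density
\begin{equation}\label{eq:family}
p(x)\propto p_0(x)\exp\bigl(-\theta(x^2-\beta^2)_+\bigr)
\end{equation}
has one optimal strategy with $x_1<\beta$ and another with $x_1>\beta$.
\end{theorem}

Together, these theorems determine how much convexity of $-\log p$ is needed for uniqueness. For $\alpha\ge1$, let $\mathcal L_\alpha$ be the class of continuous, even, log-concave densities for which $\lambda(x)/x^{\alpha-1}$ is nondecreasing. Equivalently, $-\log p$ is a convex function of $|x|^\alpha$.

\begin{corollary}\label{cor:threshold}
Every density in $\mathcal L_\alpha$ has a unique optimal strategy if and only if $\alpha\ge\alpha_*$, where $\alpha_*\approx1.344$ is the root of
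\begin{equation}\label{eq:alpha}
\int_0^1\exp\Bigl(\frac32\cdot\frac{1-s^\alpha}{\alpha}\Bigr)ds=2.
\end{equation}
\end{corollary}
\begin{proof}
The integral in \eqref{eq:alpha} is strictly decreasing in $\alpha$. For $p\in\mathcal L_\alpha$ we have
\[
2=K(c)\le\int_0^1\exp\Bigl(c\lambda(c)\,\frac{1-s^\alpha}{\alpha}\Bigr)ds,
\]
with equality for $p_0\propto e^{-|x|^\alpha}$. If $\alpha\ge\alpha_*$, this forces $c\lambda(c)\ge3/2$. If $\alpha<\alpha_*$, then Theorem~\ref{thm:sharp} applies to $p_0$, and \eqref{eq:family} belongs to $\mathcal L_\alpha$ because $\alpha<2$.
\end{proof}

\begin{corollary}\label{cor:monotone}
If $p$ is continuous, even and log-concave, and $\lambda(x)/x$ is monotone on $(0,B)$ in either direction, then \eqref{eq:cond} holds and the optimal strategy is unique.
\end{corollary}
\begin{proof}
If $\lambda(x)/x$ is nondecreasing, then $p\in\mathcal L_2$ and $c\lambda(c)\ge3/2$. If it is nonincreasing, then $B=\infty$ and $\lambda(2c)\le2\lambda(c)$.
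\end{proof}

\subsection{Finding the first turning point}
Given $t\in W$, put $y_0=0$ and $y_1=t$, and generate $y_2,y_3,\dots$ from \eqref{eq:rec}, stopping if a term reaches or exceeds $B$. Say that $t$ \emph{passes to order $n$} if $y_2>y_1$ and
\[
y_{k+1}\ge y_k+1/h(y_k)
\]
for every $k\in\{2,\dots,n\}$ for which $y_{k+1}$ is generated. The computation can be abandoned at the first failure.

\begin{theorem}\label{thm:shoot}
Under the hypotheses of Theorem~\ref{thm:unique}, the first turning point $x_1$ of the optimal strategy lies in $W$, and the following hold.
\begin{enumerate}
\item Every $t\in[x_1,B)$ passes to all orders.
\item There is a constant $C=C(p)$ such that every $t\in W$ which passes to order $n\ge2$ satisfies $t\ge x_1-C/(n-2)!$.
\end{enumerate}
In particular, $x_1$ is the least element of $W$ which passes to all orders.
\end{theorem}

Bisection between $a_0$ and $\min\{B,4/h(0)\}$ therefore locates $x_1$ to accuracy $\epsilon$ with $O_p\bigl(\log^2(1/\epsilon)/\log\log(1/\epsilon)\bigr)$ exact evaluations of $p$ and $G$. Shooting on the first point is an old idea in the theory of inspection schedules \cite{bhp}. For search, the picture of the optimum as the boundary of a region of monotone orbits is due to \cite{bz}.

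\section{Examples}\label{sec:examples}
\begin{example}[Exponential and compressed exponential densities]
If $p\propto e^{-|x|^\alpha}$ with $\alpha\ge1$, then $\lambda(x)/x=\alpha x^{\alpha-2}$ is monotone, so the optimal strategy is unique. The case $\alpha=1$ is the Laplace density, and $\alpha=2$ recovers the uniqueness theorem of \cite{beck1986}.
\end{example}

\begin{example}[Logistic and hyperbolic secant densities]
Here $\lambda(x)=\tanh(x/2)$ and $\lambda(x)=\tanh x$, respectively. In both cases $\lambda(x)/x$ decreases, so the optimal strategy is unique.
\end{example}

\begin{example}[Densities on a compact interval]
For the triangular density $(1-|x|)_+$ we have $c=2/3$ and $c\lambda(c)=2$. For $p\propto(1-x^2)_+^q$ with $q>0$, the ratio $\lambda(x)/x$ increases. Each of these densities has a unique optimal strategy.
\end{example}

\begin{example}[A log-concave density with two optimal strategies]
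For every sufficiently large $\theta$ there is a $\beta$, slightly greater than $1.2564\ldots$, such that
\[
p(x)\propto\exp\bigl(-|x|-\theta(x^2-\beta^2)_+\bigr)
\]
has at least two optimal strategies.
\end{example}

\section{Proof of Theorem \ref{thm:unique}}\label{sec:thm1}
We first show that two solutions of \eqref{eq:rec} which begin to separate in $W$ go on separating at a factorial rate. This makes the optimal continuation from any point of $W$ unique, and reduces the problem to a scalar equation for $x_1$. We then show that every optimal $x_1$ lies in $W$, and that under \eqref{eq:cond} every root of the scalar equation in $W$ is an upward crossing.

\subsection{Optimal continuations}
For a sequence $\{x_k\}$, write $z_k=x_k\lambda(x_k)$.

\begin{lemma}\label{lem:growth}
Suppose that $x_1<\dots<x_n<B$, that $z_1\ge0.95$, and that \eqref{eq:step2} holds for $2\le k\le n$. Then, for indices in this range,
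\begin{equation}\label{eq:growth}
\lambda(x_k)(x_k-x_{k-1})\ge\log(2z_k).
\end{equation}
Moreover $z_2>2.59$, $z_3>4.86$, $z_4>7.5$, and $z_k-5/2\ge2(k-2)$ for $k\ge3$. The same is true with left derivatives.
\end{lemma}
\begin{proof}
Integrating \eqref{eq:t1} gives $G(x_{k-1})\le p(x_k)e^{\lambda(x_k)(x_k-x_{k-1})}/\lambda(x_k)$, and \eqref{eq:growth} follows from \eqref{eq:step2}. Hence $z_k-\log(2z_k)\ge z_{k-1}$, and also $z_k\ge z_{k-1}$. The convex function $z-\log(2z)$ is less than $0.95$ at $z=0.95$ and at $z=2.59$, less than $2.59$ at $z=4.86$, and less than $4.86$ at $z=7.5$. For $k\ge4$ the increments $z_k-z_{k-1}$ exceed $2$.
\end{proof}

The next lemma is an invariant-cone estimate. Cone fields were used for the exponential distribution in \cite{bz}. Here \eqref{eq:t2} gives an estimate valid for finite differences and for every log-concave density.

\begin{lemma}\label{lem:cone}
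Let two sequences $x$ and $y$ satisfy \eqref{eq:rec} at the index $k$, with $x_{k-1},y_{k-1},x_k,y_k\in[0,B)$ and $x_{k+1}\ge x_k$. Put $v_j=y_j-x_j$, and suppose $v_k>0$. If $0\le\sigma<2z_k-2$, then
\[
v_{k-1}\le\frac{2z_k-2-\sigma}{2z_k+1}\,v_k\quad\Longrightarrow\quad v_{k+1}\ge\sigma v_k .
\]
In particular, if $z_k\ge9/2$ and $v_k\ge2v_{k-1}$, then
\begin{equation}\label{eq:expand}
v_{k+1}\ge(z_k-5/2)\,v_k\ge 2v_k.
\end{equation}
\end{lemma}
\begin{proof}
For $s\in[x_k,y_k]$, set
\[
\ell(s)=s+x_{k+1}+\sigma(s-x_k),\qquad U=\ell p-G,\qquad M=\lambda\ell\ge2z_k .
\]
Then $U'=-(M-2-\sigma)p<0$ almost everywhere. The two recurrences say that
\[
G(x_{k-1})=U(x_k),\qquad G(y_{k-1})=U(y_k)+(v_{k+1}-\sigma v_k)p(y_k).
\]
Suppose $v_{k+1}<\sigma v_k$. Then $\xi(s)=G^{-1}(U(s))$ is a Lipschitz function with values in $[x_{k-1},y_{k-1})$. By \eqref{eq:t2}, $p(\xi)\le p(s)+\lambda(s)U(s)\le(1+M)p(s)$. Therefore
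\[
\xi'=\frac{(M-2-\sigma)p(s)}{p(\xi)}\ge\frac{M-2-\sigma}{M+1}\ge\frac{2z_k-2-\sigma}{2z_k+1}.
\]
Since $v_{k-1}>\xi(y_k)-\xi(x_k)$, integration contradicts the hypothesis. For \eqref{eq:expand}, take $\sigma=z_k-5/2$.
\end{proof}

\begin{proposition}\label{prop:T}
The optimal plan from any $a\in W$ is unique. Its second term $T(a)$ is a nondecreasing Lipschitz function of $a$. If $a<a'$ lie in $W$, $b=T(a)$ and $b'=T(a')$, then
\begin{equation}\label{eq:slope}
0\le T(b')-T(b)\le\bigl(1+\lambda(b)/h(b)\bigr)(b'-b).
\end{equation}
\end{proposition}
\begin{proof}
Let $x$ and $y$ be optimal plans from $a\le a'$ in $W$, and let $v=y-x$. We claim that
\begin{equation}\label{eq:lip}
v_2\le\frac{2z_2+1}{2z_2-4}\,v_1\le 6v_1.
\end{equation}
The second inequality follows from $z_2>2.59$. If the first fails, Lemma~\ref{lem:cone} with $\sigma=2$ gives $v_3\ge2v_2>0$. Then \eqref{eq:expand} and Lemma~\ref{lem:growth} give $v_{k+1}\ge2(k-2)v_k$ for all $k\ge3$. This is impossible, since $y_k=O(2^k)$ by \eqref{eq:ins}. Taking $a=a'$ in \eqref{eq:lip}, and exchanging $x$ and $y$, proves uniqueness.

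Monotonicity is the usual exchange argument. If $a<a'$ and $y_2<x_2$, exchanging the tails of the two plans from index $2$ onward lowers the sum of their costs by $(x_2-y_2)(G(a)-G(a'))>0$, a contradiction. Thus $v_k\ge0$ for all $k$.

For \eqref{eq:slope} we may assume $v_3>0$. Applying \eqref{eq:lip} to the tails from $x_3$ and $y_3$, and using $z_4>7.5$, gives $v_4\le\frac{16}{11}v_3<\frac32v_3$. By Lemma~\ref{lem:cone} with $k=3$ and $\sigma=3/2$,
\[
v_3\le\Bigl(1+\frac{4.5}{2z_3-3.5}\Bigr)v_2.
\]
Put $g=\lambda(b)/h(b)$. By \eqref{eq:t2} and \eqref{eq:step2},
\[
\lambda(x_3)\ge\frac{p(b)-p(x_3)}{G(b)}\ge h(b)-\frac1{2x_3}.
\]
Now \eqref{eq:growth} gives $z_3\ge b\lambda(x_3)+\log(2z_3)\ge z_2/g-\frac12+\log9.72$. Hence $2z_3-3.5\ge5.18/g$, which proves \eqref{eq:slope}.
\end{proof}

\subsection{Inequalities for the first two turns}
Call an optimal plan $a=x_1<b=x_2<x_3<\cdots$ \emph{critical} if \eqref{eq:rec} also holds at $k=1$, with $x_0=0$. Every optimal strategy gives a critical plan. To a critical plan with $\lambda(a)>0$ we attach the dimensionless quantities
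\begin{align*}
z&=a\lambda(a), & \delta&=(b-a)\lambda(a), & \gamma&=\lambda(a)/h(a), & N&=2z+\delta-2,\\
Z&=b\lambda(b), & \omega&=(x_3-b)\lambda(b), & g&=\lambda(b)/h(b), & m&=2Z+\omega,
\end{align*}
together with
\[
\nu=\frac{\lambda(a)}{\lambda(b)},\quad w=\frac\nu\gamma=\frac{h(a)}{\lambda(b)},\quad r=\frac{p(a)}{p(b)},\quad \eta=2\gamma-\delta,\quad\rho=\frac{2(z+\delta)}\gamma .
\]
In this subsection, $\lambda$ may denote the right derivative throughout or the left derivative throughout. We have $\gamma,g,\nu\in(0,1]$, and $\omega\ge g$ by \eqref{eq:step}.

The recurrence at $k=1$, combined with \eqref{eq:K} and $K\ge1$, gives
\begin{equation}\label{eq:eta}
\eta=z(2-K(a)),\qquad 1+2z-e^z\le\eta\le z.
\end{equation}
In particular, $\eta\ge0$ exactly when $a\le c$. The recurrence at $k=2$ gives
\begin{equation}\label{eq:r}
r=w(m-g)=\rho+w(\omega-g)\ge\rho=4+2(z-\eta)/\gamma\ge4.
\end{equation}

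\begin{lemma}\label{lem:kappa}
Let $\varphi(\kappa)=\kappa-1-\log\kappa$ and $R_\kappa=r+\kappa(1-g)$. For $1\le\kappa\le4$,
\begin{equation}\label{eq:kappa}
\kappa\gamma-\delta\le\varphi(\kappa)-\nu\log\frac{R_\kappa}{\kappa e}.
\end{equation}
If $Z\ge2$, then also $\omega\ge3g-\varphi(3)$ and
\begin{equation}\label{eq:R}
R_\kappa\ge\rho+\min\{w,\kappa/2\}\log3.
\end{equation}
\end{lemma}
\begin{proof}
Put $P=\kappa p/p(a)$, so that $\frac d{dx}\varphi(P)=-\lambda(P-1)$. Since $r\ge\kappa$, there is $s\in[a,b]$ with $P(s)=1$. Monotonicity of $\lambda$ gives
\[
\int_a^s(P-1)\le\frac{\varphi(\kappa)}{\lambda(a)},\qquad\int_s^b(P-1)\le-\frac{\varphi(\kappa/r)}{\lambda(b)}.
\]
Consequently
\[
\kappa\gamma-\delta=\lambda(a)\int_a^b(P-1)+\frac{\kappa\nu g}r\le\varphi(\kappa)-\nu\Bigl(\log\frac r{\kappa e}+\frac{\kappa(1-g)}r\Bigr).
\]
This implies \eqref{eq:kappa}, by concavity of the logarithm.

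The argument used only log-concavity and $r\ge\kappa$. If $Z\ge2$, we may apply it to the pair $(b,x_3)$ with $\kappa=3$, because \eqref{eq:step2} gives $p(b)/p(x_3)\ge2(Z+\omega)/g\ge4$. The result is
\[
3g-\varphi(3)\le F(\omega),\qquad F(t):=t+\log^+\frac{3eg}{2(Z+t)}.
\]
The function $F$ is strictly increasing on $(-1,\infty)$. At $t_0=3g-\varphi(3)>-1$ we have $2(Z+t_0)\ge2\log3+6g\ge3eg$, so $F(t_0)=t_0$. Hence $\omega\ge t_0$.

By \eqref{eq:r}, it follows that $R_\kappa-\rho\ge w(2g-\varphi(3))_++\kappa(1-g)$. On $[0,1]$ this piecewise linear function of $g$ is smallest at $g=\varphi(3)/2$ or at $g=1$. Its values there are $\frac\kappa2\log3$ and $w\log3$.
\end{proof}

\subsection{The first turning point lies in $W$}
\begin{lemma}\label{lem:lower}
For every optimal strategy, the quantities above, computed with left derivatives, satisfy $N\ge w>0$ and $z>0.95$. In particular, $x_1>a_0$.
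\end{lemma}
\begin{proof}
For $u,v\ge0$, moving $(a,b)$ to $(a-\epsilon u,b-\epsilon v)$ changes $J$ by
\[
\tfrac12\epsilon^2\bigl(p(a)Nu^2-2p(a)uv+p(b)(m-2)v^2\bigr)+o(\epsilon^2).
\]
Optimality therefore requires $N>0$, $m>2$ and $N(m-2)\ge r$. Thus $\lambda(a)>0$, and \eqref{eq:r} gives $N\ge w\ge\nu$.

Take $\kappa=4$ in \eqref{eq:kappa}. Since $R_4\ge4$, we obtain $4\gamma-\delta\le\varphi(4)+N$. But $4\gamma-\delta=2\eta+N+2-2z$, so \eqref{eq:eta} yields $e^z-z\ge\frac12+\log2$. Hence $z>0.56$.

Next, $\nu\le N\le2z-\eta\le e^z-1$ and $\nu\le1$, so $z/\nu\ge\log2$. Also $\delta/\nu\ge\log r\ge\log4$ by \eqref{eq:t1}. Thus $Z=(z+\delta)/\nu\ge\log8>2$, and \eqref{eq:R} applies. With \eqref{eq:r} it gives
\[
2e-R_2\le Q-\nu\log3,\qquad Q:=1.437-2(z-\eta).
\]
For $4\le R\le2e$ we have $\log(2e/R)\le(2e-R)/\sqrt{8e}$. So \eqref{eq:kappa} with $\kappa=2$ gives
\[
\eta\le\varphi(2)+\frac{\nu(Q-\nu\log3)_+}{\sqrt{8e}}\le0.307+\frac{Q_+^2}{20}.
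\]
The expression $\eta-Q_+^2/20$ increases with $\eta$ for $\eta\le z$. By \eqref{eq:eta}, we may therefore replace $\eta$ by $1+2z-e^z$:
\begin{equation}\label{eq:gap}
(1+2z-e^z)-\tfrac1{20}\bigl(1.437-2(e^z-1-z)\bigr)_+^2\le0.307.
\end{equation}
The first term is concave, and the subtracted term is nonincreasing. On the intervals $[0.56,0.8]$, $[0.8,0.9]$ and $[0.9,0.95]$, evaluation at the endpoints shows that the first term is at least $0.369$, $0.340$ and $0.314$, respectively. The subtracted term is at most $0.056$, $0.018$ and $0.006$. So \eqref{eq:gap} fails on $[0.56,0.95]$, and $z>0.95$.
\end{proof}

\subsection{Stability of critical plans}
For a critical plan with $a\in W$ we have $m-3-g\ge2Z-3>0$. Define
\[
\tau=\frac r{m-3-g}=\Bigl(\frac1w-\frac3r\Bigr)^{-1}.
\]
We will see that $\tau$ bounds the slope of $T$ at $a$. The following lemma locates the only place where this bound can reach $N$.

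\begin{lemma}\label{lem:key}
Consider a critical plan with $a\in W$. Use right derivatives, or left derivatives if $a>a_0$. If $N\le\tau$, then
\[
c<a<b<2c,\qquad z<3/2,\qquad\lambda(b)>2\lambda(a).
\]
\end{lemma}
\begin{proof}
We have $z\ge0.95$ and $Z>2.59$, so all of Lemma~\ref{lem:kappa} applies.

\emph{Step 1: $a>c$.} Suppose instead that $\eta\ge0$. Then $z+\eta\ge5/4$. This is clear for $z\ge5/4$. For $0.95\le z\le5/4$ it follows from \eqref{eq:eta}, since the concave function $1+3z-e^z$ exceeds $5/4$ at both endpoints. Writing $u=1/\gamma$, we deduce
\begin{equation}\label{eq:Nrho}
N\ge\tfrac12+2\gamma-3\eta,\qquad\rho\ge4+(\tfrac52-4\eta)u.
\end{equation}
In both cases below we will find $N>0$, so that $N\le\tau$ implies
\begin{equation}\label{eq:unstable}
\frac1w\le\frac1N+\frac3\rho.
\end{equation}

Suppose first that $u\ge9/4$, and put $s=1-\eta u\le1$. With $\kappa=1$, \eqref{eq:kappa} gives $w(\log\rho-1)\le s$, so $s>0$. By \eqref{eq:Nrho}, $N\ge\frac12-\gamma+3\gamma s>0$ and $\rho\ge\frac52u+4s$. Using \eqref{eq:unstable},
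\[
\log\frac{5u}2-1\le\log\rho-\frac{3s}\rho-1\le\frac sN\le\frac1{\frac12+2\gamma}=\frac{2u}{u+4}.
\]
At $u=9/4$ the left side exceeds $0.727$ and the right side is $0.72$. Their difference increases with $u$, a contradiction.

Now suppose that $1\le u\le9/4$. Take $\kappa=3/2$, for which $\varphi(\kappa)<0.095$ and $\kappa e<4.078$. With $L=\log(R_{3/2}/4.078)$, \eqref{eq:kappa} gives
\begin{equation}\label{eq:L}
\eta\le\gamma/2+0.095-\nu L.
\end{equation}
Since $R_{3/2}\ge4$, we have $L>-0.02$ and so $\eta\le0.615$. Then \eqref{eq:r} gives $\rho\ge4.67$, so in fact $L>0$. Hence $\delta\ge1.5\gamma-0.095$, and $z\ge0.95$ yields
\[
N\ge1.5\gamma-0.195>0,\qquad\rho\ge3+1.71u.
\]
By \eqref{eq:unstable},
\[
\frac\gamma w\le\frac\gamma{1.5\gamma-0.195}+\frac{3\gamma^2}{3\gamma+1.71}\le1.41,
\]
where the last bound holds because the middle expression is convex on $[4/9,1]$ and is less than $1.41$ at both endpoints. So \eqref{eq:R} gives $R_{3/2}\ge\rho+0.77\gamma\ge\rho+0.77(2-u)$.

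Put $s=\frac12+(0.095-\eta)u$. Then \eqref{eq:L} says $wL\le s$, and so $0<s\le0.72$. By \eqref{eq:Nrho},
\[
N\ge0.215+\gamma(0.5+3s)\ge\gamma(0.715+3s),\qquad\rho\ge2+2.12u+4s.
\]
From \eqref{eq:unstable} we have $L-3s/\rho\le s/N$, and therefore
\begin{equation}\label{eq:A}
A(u,s):=\log\frac{3.54+1.35u+4s}{4.078}-\frac{3s}{2+2.12u+4s}\le uE(s),
\end{equation}
where $E(s)=s/(0.715+3s)$. The function $A$ is concave in $u$, so it suffices to refute \eqref{eq:A} at $u=1$ and $u=9/4$. Both $A$ and $E$ increase with $s$. The following values, rounded down for $A$ and up for $E$, thus give a contradiction for every $s\in[0,0.72]$.
\[
\begin{array}{c|ccc}
[s_0,s_1]&A(1,s_0)&\frac49A(\frac94,s_0)&E(s_1)\\[2pt]\hline
{[0,\,0.28]}&0.1815&0.2124&0.1801\\
{[0.28,\,0.5]}&0.2275&0.2350&0.2258\\
{[0.5,\,0.72]}&0.2793&0.2544&0.2505
\end{array}
\]
Hence $a>c$, and in particular $z>5/4$.

\emph{Step 2: $z<3/2$.} Put $\mu=1/\nu$ and $D=\mu\delta=(b-a)\lambda(b)$, so that $Z=\mu z+D$. By \eqref{eq:growth}, $D\ge\log5.18>3/2$. The recurrence gives $m-2g=\lambda(b)(G(a)-G(b))/p(b)$. So \eqref{eq:t2} and \eqref{eq:t1} imply
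\begin{equation}\label{eq:sandwich}
r\le m+1-2g\le e^D.
\end{equation}
Consequently
\begin{equation}\label{eq:tau}
\tau-1\le\frac{4-g}{m-3-g}\le\frac4{2Z-3}.
\end{equation}
If $z\ge3/2$, then $N-1\ge\delta=zD/(Z-D)\ge4.5/(2Z-3)$, contradicting $N\le\tau$.

\emph{Step 3: $\mu>2$ and $b<2c$.} Averaging $\omega\ge g$ and $\omega\ge3g-\varphi(3)$ gives $\omega\ge2g-\frac12$. By \eqref{eq:sandwich}, $e^D\ge2Z+\frac12$, and so
\[
e^D-2D\ge(5\mu+1)/2.
\]
The left side is convex, and increasing for $D>3/2$. It is less than $3$ at $D=1.9$ and less than $5.5$ at $D=2.3$. Thus $D\ge1.5+0.4\min\{\mu,2\}$. If $\mu\le2$, then $2Z-3\ge3.3\mu$, and
\[
N-1=2z-3+\frac D\mu\ge\frac{1.5}\mu-0.1>\frac4{3.3\mu}\ge\tau-1,
\]
a contradiction. So $\mu>2$. It follows that $Z\ge4.8$, and \eqref{eq:tau} gives $N\le\tau<1.61$. Finally,
\[
b\lambda(a)=N+2-z<5/2<2c\lambda(a).\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}
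Define a continuous function on $W$ by
\[
\Phi(a)=\frac{G(0)+G(a)}{p(a)}-a-T(a).
\]
Its zeros are the starting points of critical plans in $W$. By Lemma~\ref{lem:lower}, the first turning point of every optimal strategy is such a zero, and it determines the strategy.

Let $\Phi(a)=0$, and let $a'\to a$ from one side within $W$. Compute all quantities with derivatives from that side. Put $b=T(a)$ and $b'=T(a')$. By \eqref{eq:rec},
\[
G(a')=(b'+T(b'))p(b')-G(b'),
\]
and likewise for $a$ and $b$. In particular $b'\ne b$. Subtracting the two identities gives
\[
\bigl(p(a)+o(1)\bigr)(a'-a)=p(b)\Bigl(m-2-\frac{T(b')-T(b)}{b'-b}+o(1)\Bigr)(b'-b).
\]
By \eqref{eq:slope}, the difference quotient on the right lies in $[0,1+g+o(1)]$. Hence $\limsup\,(b'-b)/(a'-a)\le\tau$. The first two terms of $\Phi$ together have one-sided derivative $\lambda(a)(a+b)-2=N$ at $a$. Therefore
\begin{equation}\label{eq:cross}
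\liminf_{a'\to a}\frac{\Phi(a')}{a'-a}\ge N-\tau.
\end{equation}

If $N\le\tau$, Lemma~\ref{lem:key} gives both $c\lambda(c)\le z<3/2$ and $\lambda(2c)\ge\lambda(b)>2\lambda(a)\ge2\lambda(c)$, where the values at $c$ and $2c$ are right derivatives. This contradicts \eqref{eq:cond}. So the right side of \eqref{eq:cross} is positive, from either side and at every zero. A continuous function which is negative just before each zero and positive just after it has at most one zero. With Proposition~\ref{prop:known}, this proves the theorem.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:thm2}
We slide the start $\beta$ of the steep tail across the core radius. The first turning point begins on one side of $\beta$ and ends on the other. It cannot pass through $\beta$, because there $N$ would be close to $2c\lambda_0(c)-2<1$ and $w$ close to $1$, violating Lemma~\ref{lem:lower}. So it must jump.

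\begin{proof}
A subscript $0$ marks quantities belonging to $p_0$. Put $\beta_\pm=c\pm\epsilon$ and $K_+=K_0(\beta_+)>2$. By right-continuity of $\lambda_0$, we may shrink $\epsilon$ so that $\beta_->0$, $\beta_+(K_+-1)<B$, and
\begin{equation}\label{eq:eps}
\beta_+\lambda_0(\beta_+)<\frac32,\qquad\beta_+\lambda_0(\beta_+)K_+-2<\frac1{K_+-1}.
\end{equation}
Consider the density \eqref{eq:family} for $\beta\in I=[\beta_-,\beta_+]$. It has $K=K_0$ on $(0,\beta]$ and $\lambda(x)=\lambda_0(x)+2\theta x\mathbf 1_{x\ge\beta}$. As $\theta\to\infty$, $h(\beta)=2\theta\beta(1+o(1))$ uniformly on $I$. The recurrence at $k=1$ reads
\begin{equation}\label{eq:x2}
x_2=x_1(K(x_1)-1)+2/h(x_1).
\end{equation}
We claim that, for large $\theta$, every optimal strategy has the following three properties.

(a) \emph{For every $\beta\in I$, $x_1\ne\beta$.} If $x_1=\beta$, then $\beta<x_2\le\beta(K_+-1)+o(1)$ by \eqref{eq:x2}. With left derivatives,
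\[
N\le\beta_+\lambda_0(\beta_+)K_+-2+o(1),\qquad w=\frac{h(\beta)}{2\theta x_2+O(1)}\ge\frac1{K_+-1}-o(1).
\]
By \eqref{eq:eps}, this contradicts the inequality $N\ge w$ of Lemma~\ref{lem:lower}.

(b) \emph{For $\beta=\beta_-$, $x_1>\beta$.} Suppose $x_1\le\beta$. Lemmas~\ref{lem:lower} and \ref{lem:growth} give $z_2>2.59$, so $x_2\ge\beta$ by \eqref{eq:eps}. The function $(t+x_2)p(t)-G(t)$ equals $G(0)$ at $t=x_1$, and its derivative is at most $-Np(t)<0$ for $t>x_1$. Thus $G(0)\ge2\beta p(\beta)-G(\beta)$, that is,
\[
K_0(\beta_-)\ge2-\frac2{\beta h(\beta)}.
\]
This fails for large $\theta$, since $K_0(\beta_-)<2$.

(c) \emph{For $\beta=\beta_+$, $x_1<\beta$.} If $x_1\ge\beta$, then $h(x_1)\ge2\theta\beta$, and $x_2-x_1\ge(K_+-2)x_1$ by \eqref{eq:x2}. So \eqref{eq:ins} gives $\exp(\theta\beta^2(K_+-2))\le3+4/(K_+-2)$, which fails for large $\theta$.

Fix such a $\theta$. Let $I_\ge$ and $I_\le$ be the sets of $\beta\in I$ for which some optimal strategy has $x_1\ge\beta$ or $x_1\le\beta$, respectively. They cover $I$, and both are nonempty by (b) and (c).

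They are also closed. Let $\beta_j\to\beta$ and choose an optimal strategy for each $\beta_j$. By \eqref{eq:ins}, a subsequence converges coordinatewise, and by Lemma~\ref{lem:lower} the limit has $x_1>0$. The ratio of the densities for $\beta_j$ and $\beta$ tends uniformly to $1$, so the optimal costs converge. As in Lemma~\ref{lem:basic}, Fatou's lemma shows that the limit is an optimal strategy for $\beta$.

Since $I$ is connected, some $\beta$ lies in both sets. By (a), it has optimal strategies with $x_1<\beta$ and with $x_1>\beta$, and by (c), $\beta<c+\epsilon$. If $\beta\le c$, the core radius $c'$ of the new density would satisfy $c'\ge\beta$. Then $c'\lambda(c')\ge2\theta\beta_-^2\ge3/2$ for large $\theta$, contradicting Theorem~\ref{thm:unique}. Hence $\beta>c$.
\end{proof}

\section{Proof of Theorem \ref{thm:shoot}}\label{sec:thm3}
We compare the sequence generated from $t$ with the optimal plan from $t$. Their second terms differ by $\Phi(t)$, and Lemma~\ref{lem:cone} amplifies this difference.

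\begin{proof}
By Sec.~\ref{sec:thm1}, $x_1\in W$ and $\Phi(t)$ has the sign of $t-x_1$ on $W$. By \eqref{eq:cross} and compactness, there is $C_1$ such that
\begin{equation}\label{eq:transverse}
x_1-t\le C_1|\Phi(t)|\qquad(a_0\le t\le x_1).
\end{equation}
Let $\{x^t_k\}_{k\ge1}$ be the optimal plan from $t$. Then $y_1=x^t_1$ and $y_2-x^t_2=\Phi(t)$. For $t=x_1$ the two sequences coincide, and $t$ passes by Lemma~\ref{lem:basic}.

If $t>x_1$, put $v=y-x^t$, so that $v_1=0<v_2$. By Lemmas~\ref{lem:growth} and \ref{lem:cone}, $v_{k+1}\ge2v_k$ for each $k\ge2$ with $y_k<B$. Hence $y_2>y_1$, and
\[
y_{k+1}-y_k\ge x^t_{k+1}-x^t_k\ge1/h(x^t_k)\ge1/h(y_k).
\]
This proves (1).

Now let $t<x_1$ pass to order $n$, and put $v=x^t-y$, so that $v_1=0$ and $v_2=|\Phi(t)|$. Apply Lemmas~\ref{lem:growth} and \ref{lem:cone} with $y$ as the lower sequence. Inductively we obtain $y_k<x^t_k<B$, together with $v_3\ge2v_2$ and $v_{k+1}\ge2(k-2)v_k$ for $3\le k\le n$. By \eqref{eq:ins},
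\[
2^{n-1}(n-2)!\,|\Phi(t)|\le v_{n+1}\le x^t_{n+1}\le2^n\bigl(x_1+4/h(0)\bigr).
\]
Combining this with \eqref{eq:transverse} proves (2).
\end{proof}

\section{Discussion}\label{sec:discussion}
For continuous, even, log-concave densities satisfying \eqref{eq:cond}, Theorems~\ref{thm:unique} and \ref{thm:shoot} show that the LSP has one solution up to reflection and give a convergent procedure for finding it. Where the hazard is regular, the later turning points of that solution are described by \cite{heinonen}. Theorem~\ref{thm:sharp} shows that log-concavity cannot replace \eqref{eq:cond}: even within this class, the optimal first turn can jump as the density is deformed continuously.

We have not treated asymmetric densities, densities with a jump at the edge of their support, or heavy tails such as Student's. Nor have we bounded the number of optimal strategies when \eqref{eq:cond} fails. Lemma~\ref{lem:key} does not use \eqref{eq:cond}, and it confines every root of $\Phi$ that is not an upward crossing to the short interval where $a>c$ and the one-sided value of $a\lambda(a)$ is below $3/2$. A closer study of $\Phi$ on that interval seems the natural way to decide how many optimal strategies a log-concave density can have.

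\end{document}
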